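# A short proof of strong convergence of a modified viscosity projection method for pseudo-monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the strong convergence theorem of Xie, Wu and Liu for their line-search projection method in a real Hilbert space. As in their theorem, the variational inequality is assumed to be solvable, and its operator is pseudo-monotone, uniformly continuous and sequentially weakly continuous on the feasible set. One estimate shows both that the line search terminates and that the residual stays away from zero along any sequence converging weakly to a non-solution. Strong convergence then follows from one recursive inequality, with no case analysis on the step sizes or the errors. The line search is understood to accept only feasible points. This is implicit in the original work and automatic when the initial step is at most 1, and an example shows that it cannot be dropped.

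**Keywords** Variational inequality · Pseudo-monotone operator · Line search · Viscosity method · Strong convergence

**Mathematics Subject Classification** 47H05 · 47J20 · 47J25 · 65K15

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:C\to H$. The variational inequality problem asks for a point $p\in C$ with

$$\langle Ap,x-p\rangle\ge 0\qquad\forall x\in C. \tag{1}$$

We write $S$ for its solution set.

Many projection methods for (1) descend from the extragradient scheme of Korpelevich [1],

$$y_n=P_C(x_n-\tau Ax_n),\qquad x_{n+1}=P_C(x_n-\tau Ay_n),$$

whose step $\tau$ depends on a Lipschitz constant of $A$. Iusem and Svaiter [2] and Solodov and Svaiter [3] avoid this constant by using a line search to find a hyperplane that separates the iterate from $S$. In Hilbert space, Vuong and Shehu [4] obtained strong convergence by adding a Halpern step to a method of this kind. Reich et al. [5] used the viscosity step of Moudafi [6] instead.

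Xie, Wu and Liu [7] changed both the line search and the hyperplane. Their main result [7, Theorem 1] gives strong convergence when $S\neq\emptyset$ and $A$ is pseudo-monotone, uniformly continuous and sequentially weakly continuous on $C$. Its proof uses nine quoted lemmas, three further lemmas and five claims. The work lies in three places.

1. *The line search.* Termination is proved by a limiting argument. A second limiting argument treats $\liminf\tau_{n_k}>0$ and $\liminf\tau_{n_k}=0$ separately, using monotonicity properties of the residual.
2. *Weak limits.* A lemma quoted from [8] shows that certain weak limits solve (1). The usual proof of such lemmas, as in Vuong [9] and Boţ, Csetnek and Vuong [10, Theorem 2.1], perturbs a test point by $\epsilon_kAv_k/\|Av_k\|^2$. The perturbed point may leave $C$, and [10] accordingly assumes pseudo-monotonicity on all of $H$.
3. *Strong convergence.* Two cases are distinguished, according to whether the error is eventually monotone. The second requires Maingé's lemma [11].

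The third part can be shortened by quoting the subsequence lemma of Saejung and Yotkaew [12], or by appealing to general results on strongly quasi-nonexpansive sequences [13, 14]. This moves the work into the quoted result and leaves the first two parts in place.

In this paper we shorten all three parts, under the same assumptions and quoting only textbook facts. We identify weak limits with the point on a segment that already proves Minty's lemma [15, 16], so no perturbation is needed (Lemma 2). We replace both limiting arguments for the line search by a single bound $ct\le\|r_t\|\le Mt$ on the residual at step $t$ (Lemma 3). Finally, we keep the negative projection term inside the error recursion, which makes the lemmas of [11, 12] unnecessary.

The contribution lies in the first two steps and in the resulting proof as a whole. The third device is known from work on split feasibility and split common fixed point problems, although we have not traced its first appearance. The closing recursion is that of Xu [17], and the separation computation in Lemma 4 is that of [7, Lemma 11]. We prove all of these in full.

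## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence. The operator $A:C\to H$ is

(a) *pseudo-monotone* if, for $u,v\in C$, $\langle Au,v-u\rangle\ge0$ implies $\langle Av,v-u\rangle\ge0$;

(b) *sequentially weakly continuous* if $v_k\rightharpoonup v$ in $C$ implies $Av_k\rightharpoonup Av$.

Weakly convergent sequences are bounded, and every bounded sequence in $C$ has a subsequence converging weakly to a point of $C$. Hence an operator satisfying (b) maps bounded sequences to bounded sequences. We also use the convexity of $\|\cdot\|^2$ and the inequality

$$\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle\qquad(a,b\in H). \tag{2}$$

**Lemma 1** ([18]) *Let $K\subset H$ be nonempty, closed and convex. The metric projection $P_K$ is nonexpansive, and for $a\in H$ and $x\in K$,*

(i) $\langle a-P_Ka,\,x-P_Ka\rangle\le0$;

(ii) $\|P_Ka-x\|^2\le\|a-x\|^2-\|a-P_Ka\|^2$.

For $v\in C$ and $t>0$, define the residual

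$$r_t(v):=v-P_C(v-tAv).$$

With $r=r_t(v)$, Lemma 1(i) reads $\langle r-tAv,\,x-v+r\rangle\le0$, that is,

$$\|r\|^2+t\langle Av,v-x\rangle\le\langle r,\,tAv+v-x\rangle\qquad\forall x\in C. \tag{3}$$

The choice $x=v$ gives

$$\|r\|^2\le t\langle Av,r\rangle,\qquad\text{and hence}\qquad\|r\|\le t\|Av\|. \tag{4}$$

Part (i) of the next lemma is Minty's lemma. Its proof also yields part (ii).

**Lemma 2** *Let $A:C\to H$ be pseudo-monotone and sequentially weakly continuous.*

(i) *$S=\{p\in C:\langle Au,u-p\rangle\ge0\ \ \forall u\in C\}$. In particular, $S$ is closed and convex.*

(ii) *If $\{v_k\}\subset C$ and $v_k\rightharpoonup q\in C\setminus S$, then $\liminf_k\langle Av_k,v_k-x\rangle>0$ for some $x\in C$.*

*Proof* Let $q\in C\setminus S$, and choose $x\in C$ with $\langle Aq,q-x\rangle>0$. By (b), the point $u=q+\theta(x-q)\in C$ satisfies $\langle Au,q-x\rangle>0$ for some small $\theta\in(0,1)$. Both $q-u$ and $u-x$ are positive multiples of $q-x$, so

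$$\langle Au,q-u\rangle>0\qquad\text{and}\qquad\langle Aq,u-x\rangle>0. \tag{5}$$

(i) Pseudo-monotonicity gives the inclusion $\subset$. The first inequality in (5) excludes every $q\in C\setminus S$ from the right-hand side.

(ii) By (5), $\langle Au,v_k-u\rangle>0$ for large $k$. For these $k$, pseudo-monotonicity gives $\langle Av_k,v_k-u\rangle\ge0$, and therefore

$$\langle Av_k,v_k-x\rangle\ge\langle Av_k,u-x\rangle\longrightarrow\langle Aq,u-x\rangle>0.\qquad\square$$

## 3 Main results

### 3.1 The algorithm

We work under the conditions of [7].

**(C1)** $C\subset H$ is nonempty, closed and convex, and $S\ne\emptyset$.

**(C2)** $A:C\to H$ is pseudo-monotone, uniformly continuous and sequentially weakly continuous.

**(C3)** $f:C\to C$ is a contraction with constant $\rho\in[0,1)$. The parameters $\alpha_n\in[0,1]$ and $\beta_n\in(0,1)$ satisfy $\beta_n\to0$, $\sum_n\beta_n=\infty$ and $\alpha_n/\beta_n\to0$.

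Fix $\mu\in(0,1]$, $l\in(0,1)$ and $\gamma>0$. Call a step $t>0$ *acceptable at* $v\in C$ if

$$y:=v-t\,r_t(v)\in C\qquad\text{and}\qquad t\langle Av-Ay,\,r_t(v)\rangle\le\frac\mu2\|r_t(v)\|^2. \tag{6}$$

Let $\tau(v)$ be the first acceptable step among $\gamma,\gamma l,\gamma l^2,\dots$, and put $r(v):=r_{\tau(v)}(v)$.

---

**Algorithm 1** ([7, Algorithm 3])

Choose $x_1\in C$. For $n=1,2,\dots$:

**Step 1.** Put $w_n=(1-\alpha_n)x_n+\alpha_nx_1$.

**Step 2.** Put $\tau_n=\tau(w_n)$ and $y_n=w_n-\tau_nr(w_n)$.

**Step 3.** With

$$h_n(x)=\langle Ay_n,x-w_n\rangle+\frac\mu2\|r(w_n)\|^2,\qquad C_n=\{x\in C:h_n(x)\le0\},$$

put $s_n=P_{C_n}w_n$ and $x_{n+1}=\beta_nf(w_n)+(1-\beta_n)s_n$.

---

**Remark 1**

1. In [7], $A$ is defined only on $C$ under (C2), and [7, Remark 1] asserts that $w_n,y_n\in C$. We have made this explicit by writing $\alpha_n\in[0,1]$ and by including $y\in C$ in (6).
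2. The requirement $y\in C$ is automatic for $t\le1$, since $y=(1-t)v+tP_C(v-tAv)$. For any $\gamma>0$ and any extension of $A$ beyond $C$, a run of the original method with all $y_n\in C$ is a run of Algorithm 1. Section 4 shows that the requirement is needed.
3. The original method stops if $r(w_n)=0$, in which case $w_n\in S$ by (3). We let the iteration continue, so every infinite sequence it generates is covered.
4. The definition of $C_n$ in [7] has the misprint $h_n(w_n)$ for $h_n(x)$.

### 3.2 Strong convergence

**Lemma 3** *Under (C1) and (C2), the step $\tau(v)$ exists for every $v\in C$. If $\{v_k\}\subset C$ and $v_k\rightharpoonup q\in C\setminus S$, then $\liminf_k\|r(v_k)\|>0$.*

*Proof* Let $v_k\rightharpoonup q\in C\setminus S$, and take $x$ from Lemma 2(ii). After discarding finitely many terms, there are $\eta,M>0$ such that, for all $k$,

$$\langle Av_k,v_k-x\rangle\ge\eta,\qquad\|Av_k\|\le M,\qquad\|v_k-x\|\le M.$$

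Put $c=\eta/((1+\gamma)M)$. By (3), the Cauchy–Schwarz inequality and (4),

$$ct\le\|r_t(v_k)\|\le Mt\qquad\text{for all }k\text{ and all }t\in(0,\gamma]. \tag{7}$$

By uniform continuity, choose $0<t_0\le\min\{1,\gamma\}$ such that $\|Aa-Ab\|\le\mu c/2$ whenever $a,b\in C$ and $\|a-b\|\le Mt_0^2$. Let $0<t\le t_0$, $r=r_t(v_k)$ and $y=v_k-tr$. Then $y\in C$ because $t\le1$, and $\|v_k-y\|\le Mt_0^2$ by (7). Hence

$$t\langle Av_k-Ay,r\rangle\le\frac\mu2\,ct\,\|r\|\le\frac\mu2\|r\|^2.$$

Thus every $t\in(0,t_0]$ is acceptable at every $v_k$. The first trial step not exceeding $t_0$ is at least $lt_0$, so $\tau(v_k)$ exists and $\tau(v_k)\ge lt_0$. Now (7) gives $\|r(v_k)\|\ge clt_0$.

Applied to a constant sequence, this argument shows that $\tau(v)$ exists for $v\in C\setminus S$. For $v\in S$, (1) gives $\langle Av,r_t(v)\rangle\le0$. Then $r_t(v)=0$ by (4), and every step is acceptable. $\square$

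**Lemma 4** *Under (C1)–(C3), Algorithm 1 is well defined, and for every $n$,*

$$S\subset C_n\qquad\text{and}\qquad\frac\mu2\|r(w_n)\|^2\le\|Ay_n\|\,\|w_n-s_n\|. \tag{8}$$

*Proof* Suppose $x_n\in C$. Then $w_n\in C$, and $y_n\in C$ exists by Lemma 3. Write $r=r(w_n)$. By (6), (4) and $\mu\le1$,

$$\langle Ay_n,w_n-y_n\rangle=\tau_n\langle Ay_n,r\rangle\ge\tau_n\langle Aw_n,r\rangle-\frac\mu2\|r\|^2\ge\frac\mu2\|r\|^2.$$

For $q\in S$, this and Lemma 2(i) give $h_n(q)\le\langle Ay_n,q-y_n\rangle\le0$. So the closed convex set $C_n$ contains $S$, the point $s_n$ exists, and $x_{n+1}\in C$. The inequality in (8) follows from $h_n(s_n)\le0$ and the Cauchy–Schwarz inequality. $\square$

**Theorem 1** *Under (C1)–(C3), there is a unique $p\in S$ with $p=P_Sf(p)$, and the sequence $\{x_n\}$ of Algorithm 1 converges strongly to $p$.*

*Proof* By Lemmas 1 and 2(i), $P_S\circ f$ is a contraction of the nonempty closed set $S$, so it has a unique fixed point $p$. Put $g=f(p)-p$ and $\kappa=1-\rho$. Lemma 1(i) gives

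$$\langle g,q-p\rangle\le0\qquad\forall q\in S. \tag{9}$$

Since $p\in C_n$, Lemma 1(ii) gives

$$\|s_n-p\|^2\le\|w_n-p\|^2-\|w_n-s_n\|^2. \tag{10}$$

**Claim 1.** *The points $x_n$, $w_n$, $s_n$ and $f(w_n)$ lie in the closed ball $B$ with centre $p$ and radius $R=\max\{\|x_1-p\|,\|g\|/\kappa\}$.*

We have $x_1\in B$. If $x_n\in B$, then $w_n\in B$ by convexity, $s_n\in B$ by (10), and $\|f(w_n)-p\|\le\rho R+\|g\|\le R$. So $x_{n+1}\in B$ by convexity, and the claim follows by induction.

Consequently,

$$\varepsilon_n:=\frac{\|w_n-x_n\|}{\beta_n}=\frac{\alpha_n}{\beta_n}\|x_1-x_n\|\to0.$$

Also, $\{Aw_n\}$ is bounded and $\|y_n-w_n\|\le\gamma^2\|Aw_n\|$ by (4), so $\{y_n\}$ and $\{Ay_n\}$ are bounded.

**Claim 2.** *We have $\|x_{n+1}-p\|^2\le(1-\kappa\beta_n)\|x_n-p\|^2+\beta_nb_n$, where*

$$b_n:=2\langle g,x_{n+1}-p\rangle+2R\varepsilon_n-\frac{1-\beta_n}{\beta_n}\|w_n-s_n\|^2.$$

Write

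$$x_{n+1}-p=\big[\beta_n(f(w_n)-f(p))+(1-\beta_n)(s_n-p)\big]+\beta_ng.$$

By (2), the convexity of $\|\cdot\|^2$, (10) and $\rho^2\le\rho$,

$$\begin{aligned}
\|x_{n+1}-p\|^2&\le\beta_n\rho^2\|w_n-p\|^2+(1-\beta_n)\|s_n-p\|^2+2\beta_n\langle g,x_{n+1}-p\rangle\\
&\le(1-\kappa\beta_n)\|w_n-p\|^2-(1-\beta_n)\|w_n-s_n\|^2+2\beta_n\langle g,x_{n+1}-p\rangle.
\end{aligned}$$

The claim follows because $\|w_n-p\|^2-\|x_n-p\|^2\le2R\|w_n-x_n\|=2R\beta_n\varepsilon_n$.

**Claim 3.** $\limsup_nb_n\le0$.

Otherwise there are $\eta>0$ and a subsequence along which $b_n\ge\eta$ and $w_n\rightharpoonup q\in C$. All limits in the proof of this claim are taken along that subsequence. From $b_n\ge0$ we get

$$(1-\beta_n)\|w_n-s_n\|^2\le2R\beta_n(\|g\|+\varepsilon_n)\to0.$$

Thus $w_n-s_n\to0$. Then $r(w_n)\to0$ by (8), and so $q\in S$ by Lemma 3. Moreover, $\|x_{n+1}-w_n\|\le2R\beta_n+\|s_n-w_n\|\to0$, whence $x_{n+1}\rightharpoonup q$. Therefore

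$$\eta\le b_n\le2\langle g,x_{n+1}-p\rangle+2R\varepsilon_n\longrightarrow2\langle g,q-p\rangle,$$

which contradicts (9). This proves the claim.

To finish, let $\delta>0$, and choose $N$ with $b_n\le\kappa\delta$ for $n\ge N$. Claim 2 gives

$$\|x_{n+1}-p\|^2-\delta\le(1-\kappa\beta_n)\big(\|x_n-p\|^2-\delta\big)\qquad(n\ge N).$$

Since $\sum_n\beta_n=\infty$, we have $\prod_{n\ge N}(1-\kappa\beta_n)=0$, and iterating yields $\limsup_n\|x_n-p\|^2\le\delta$. As $\delta$ is arbitrary, $x_n\to p$. $\square$

**Remark 2** In addition to (C1)–(C3), [7, Theorem 1] assumes $\frac{\alpha_n}{\beta_n}\|x_1-x_n\|\to0$. Claim 1 shows that this is automatic.

Conversely, that assumption can replace all the conditions on $\alpha_n$ in (C3), provided $w_n\in C$ for every $n$. Indeed, (10) gives

$$\|x_{n+1}-p\|\le(1-\kappa\beta_n)\|x_n-p\|+\beta_n(\varepsilon_n+\|g\|).$$

So $\{x_n\}$ is bounded, Claim 1 holds with a larger $R$, and the rest of the proof is unchanged.

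## 4 An example

For every $\gamma>1$, the method can break down if the requirement $y\in C$ is removed from (6). This happens even for an affine, strongly monotone operator defined on the whole space. A similar failure of a cut taken at an infeasible point, for a different method, appears in [19, Example 4.6].

**Example 1** Let $\gamma>1$, $\mu=1$, $H=\mathbb R$, $C=[0,\infty)$ and

$$Ax=1+\frac{x-\gamma}{2\gamma^2}.$$

Since $A>0$ on $C$, we have $S=\{0\}$, and (C1) and (C2) hold. Start from $x_1=\gamma$, so that $w_1=\gamma$ and $Aw_1=1$. The first trial step $t=\gamma$ gives

$$r_\gamma(w_1)=\gamma,\qquad y=\gamma-\gamma^2\notin C,\qquad Ay=\tfrac12.$$

Both sides of the inequality in (6) equal $\gamma^2/2$. If this step were accepted, then

$$h_1(x)=\tfrac12\,(x+\gamma^2-\gamma)>0\qquad\forall x\in C,$$

so $C_1$ would be empty and $x_2$ undefined. Rule (6) rejects this step, and Theorem 1 applies.

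## 5 Conclusions

We have proved the strong convergence theorem of [7] under (C1)–(C3), for all $\mu\in(0,1]$, $l\in(0,1)$ and $\gamma>0$, with the feasibility of the line-search points made explicit. The proof never evaluates $A$ outside $C$. It needs no monotonicity lemma for the residual, no error bound for $C_n$, no perturbed test points and no lemma on non-monotone real sequences. The linear rate result in [7] concerns a different algorithm and is not treated here.

## References

1. Korpelevich, G.M.: An extragradient method for finding saddle points and for other problems. Ekonom. i Mat. Metody **12**, 747–756 (1976)
2. Iusem, A.N., Svaiter, B.F.: A variant of Korpelevich's method for variational inequalities with a new search strategy. Optimization **42**, 309–321 (1997)
3. Solodov, M.V., Svaiter, B.F.: A new projection method for variational inequality problems. SIAM J. Control Optim. **37**, 765–776 (1999)
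4. Vuong, P.T., Shehu, Y.: Convergence of an extragradient-type method for variational inequality with applications to optimal control problems. Numer. Algorithms **81**, 269–291 (2019)
5. Reich, S., Thong, D.V., Dong, Q.L., Li, X.H., Dung, V.T.: New algorithms and convergence theorems for solving variational inequalities with non-Lipschitz mappings. Numer. Algorithms **87**, 527–549 (2021)
6. Moudafi, A.: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46–55 (2000)
7. Xie, Z., Wu, H., Liu, L.: Modified projection method and strong convergence theorem for solving variational inequality problems with non-Lipschitz operators. Numer. Algorithms (2024). https://doi.org/10.1007/s11075-024-01851-7
8. Thong, D.V., Gibali, A.: Extragradient methods for solving non-Lipschitzian pseudo-monotone variational inequalities. J. Fixed Point Theory Appl. **21**, Article 20 (2019)
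9. Vuong, P.T.: On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities. J. Optim. Theory Appl. **176**, 399–409 (2018)
10. Boţ, R.I., Csetnek, E.R., Vuong, P.T.: The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces. arXiv:1808.08084
11. Maingé, P.E.: A hybrid extragradient-viscosity method for monotone operators and fixed point problems. SIAM J. Control Optim. **47**, 1499–1515 (2008)
12. Saejung, S., Yotkaew, P.: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742–750 (2012)
13. Aoyama, K., Kohsaka, F.: Viscosity approximation process for a sequence of quasinonexpansive mappings. Fixed Point Theory Appl. **2014**, Article 17 (2014)
14. Khatibzadeh, H., Mohebbi, V.: On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications. arXiv:1611.02979
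15. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
16. Cottle, R.W., Yao, J.C.: Pseudo-monotone complementarity problems in Hilbert space. J. Optim. Theory Appl. **75**, 281–295 (1992)
17. Xu, H.K.: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
18. Goebel, K., Reich, S.: Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings. Marcel Dekker, New York (1984)
19. Díaz Millán, R.: A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence. arXiv:2606.17640 (2026)
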